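# The Price of Irrevocable Stopping under Partial Information about Product Reliability

Claude

*Autonomous unpublished manuscript*

We study a company that sells a product with a $K$ period warranty, faces deterministic demand and learns constant failure probabilities from independent beta priors. Ding, Rusmevichientong and Topaloglu analyze when this company should stop selling, and they leave open whether it gains from serving only part of the demand. We determine how large the gain can be. Measuring a policy by its savings over selling to everyone, we show that rationing improves on optimal stopping by a factor of at most $H_K+1.46$, where $H_K$ is the $K$th harmonic number. The bound holds for any horizon, demand sequence and number of failure types, and we construct instances in which the factor approaches $H_K+1-1/K$. In the large demand limit near break even, the worst case factor is asymptotic to $\ln K/(4\sqrt{\pi\ln\ln K})$. In the same limit, with fixed $K\ge2$ and equal demands in the test market and $\tau$ later periods, the worst case ratio of Bayesian regrets is $\tau^{(\sqrt K-1)/(\sqrt K+1)}$ up to logarithmic factors. If failure probabilities may depend on the age of a unit, then the worst case savings factor lies between $K$ and $K+3$.

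*Key words:* optimal stopping; Bayesian learning; delayed feedback; irrevocability; warranties

## 1. Introduction

A company that sells under warranty learns about its product from the repairs it pays for. Ding, Rusmevichientong and Topaloglu (2014), henceforth DRT, study such a company when its only decision is a final withdrawal of the product. They characterize the optimal stopping policy and approximate it from both sides. In closing, they suggest investigating policies that ration supply. This raises the question of how far even the exact solution of their dynamic program can be improved.

In the classical finite horizon one armed bandit, nothing is lost by making the withdrawal final, because an idle arm produces no information. Warranties break this argument. Units in the field keep reporting failures after sales have ceased, so the company can pause, learn at no further cost and return. Two situations show why this matters.

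**Example 1: Launch with a Long Tail.** A product sells heavily at launch and then faces declining demand. The launch units reveal its reliability gradually. A company that withdraws early acts on little information, while one that withdraws late has little demand left to act on. A company that can pause avoids this choice.

**Example 2: Disappointing Test Market.** The first repair data suggest that the product is unprofitable, but the test units remain under warranty. To keep its options open, a company that cannot return must continue selling at an expected loss. A company that can pause simply waits for the remaining data.

We show that these situations are essentially the worst cases, the first for savings and the second for regret under constant demand. The *savings* of a policy is its expected profit minus that of selling to everyone. Its *regret* is its expected shortfall from a company that knows the failure probabilities.

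Our results are as follows. In every instance of the DRT model, rationing increases the optimal savings by a factor of at most $H_K+1.46$, where $H_K=\sum_{j=1}^K1/j$. The same factor bounds the profit ratio when the product initially at least breaks even in expectation (Proposition 1). Pausing alone can bring the savings factor arbitrarily close to $H_K+1-1/K$, and the profit factor arbitrarily close to $H_K$ (Proposition 2). For $K=6$, the value in the experiments of DRT, the worst case savings factor is therefore between $3.28$ and $3.91$. With constant demand, it is at most $11/3$ for every $K$ (Proposition 3).

We then scale up the demand while keeping the product near break even. In this limit, the worst case savings factor drops to $(1+o(1))\ln K/(4\sqrt{\pi\ln\ln K})$ as $K\to\infty$ (Proposition 4). Regret behaves differently. For fixed $K\ge2$ and equal demands in all periods, including the test market, the worst case regret ratio in the limit grows polynomially in the horizon, with exponent exactly $(\sqrt K-1)/(\sqrt K+1)$ (Proposition 5). Finally, in the age dependent extension proposed by DRT, the worst case savings factor is between $K$ and $K+3$ (Proposition 6).

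Section 2 reviews earlier work and Section 3 sets up the model. Section 4 collects structural properties, which Section 5 uses to bound the savings ratio. Section 6 treats large demands and Section 7 concludes. The longer proofs are in the appendices.

## 2. Literature Review

The first related stream asks when a one armed bandit is a stopping problem. Bradt et al. (1956) establish this property for a finite horizon, and Berry and Fristedt (1979) extend it to regular discount sequences. Eick (1988) shows that it fails with delayed responses, so the qualitative value of pausing is his observation. Chick et al. (2017) study optimal stopping of an experiment with pending observations. We are not aware of an earlier worst case analysis of the loss from insisting on a stopping rule in these models.

The second stream bounds the price of irrevocability. For a class of Bayesian multi armed bandits with immediate feedback, Farias and Madan (2011) give an irrevocable policy within a factor of $8$ of optimal. Guha et al. (2010) obtain a factor of $2$ through a truncation theorem, which is similar in spirit to our Lemma 2. They also give constant factor approximations under delays, but those policies may wait and return to an arm. Our examples show that no constant factor is available in the warranty model. Our upper bounds also resemble prophet inequalities; see Hill and Kertz (1992).

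The third stream supplies our tools. Lemma 1 is an information relaxation without penalty, as in Brown et al. (2010). Lemma 2 uses the classical convex ordering of sample means, whose binomial case is Lemma F2 of DRT. Our demand sequences adapt the familiar equal revenue construction from pricing. The iterated logarithm comes from maxima of normalized sums, studied by Darling and Erdős (1956). Gaussian models of Bayesian stopping go back at least to Chernoff and Ray (1965), and squared logarithmic Bayesian regret appears in Lai (1987). Our regret lower bounds use standard change of measure arguments; see Lattimore and Szepesvári (2020).

## 3. Problem Formulation

There are $n$ failure types with repair costs $c_i>0$, and each sale brings a revenue of $r$. Decisions are made in periods $1,\dots,\tau$. The demands $D_t$ are known nonnegative integers with $D_\tau>0$. We write $R_t=\sum_{v=t}^\tau D_v$ for the remaining demand, so that $R_{\tau+1}=0$. For $v\le0$, we let $D_v$ be the number of units already sold in period $v$, and we call these units the *installed base*.

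A unit sold in period $v$ is covered in periods $v,\dots,v+K-1$. Given the unknown vector $\boldsymbol p$, it suffers failure type $i$ with probability $p_i$ in each of these periods, independently across units, periods and types.

### 3.1. Learning Dynamics

At the start of period one, the $p_i$ are independent with distributions $\mathsf{Beta}(\theta_iM,(1-\theta_i)M)$, where $\boldsymbol\theta\in(0,1)^n$ and $M>0$. DRT take $M=D_0$ by default, and they also allow starting from a given prior. The true expected loss on a sale is
$$\zeta=K\boldsymbol c^\top\boldsymbol p-r .$$

Suppose that all demand is served, which we call *full service*. Then $W_t=\sum_{v=t-K+1}^tD_v$ units are covered in period $t$. The *exposure* $s_t=W_1+\dots+W_{t-1}$ counts the unit periods observed before period $t$. We let $\mathcal F_t$ be the resulting information and set $Z_t=\mathbb E\{\zeta\mid\mathcal F_t\}$.

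Let $X_j$ be $K$ times the repair cost in the $j$th observed unit period, minus $K\boldsymbol c^\top\boldsymbol\theta$. These variables are exchangeable with mean zero. By conjugacy,
$$Z_t=Z_1+\frac{X_1+\dots+X_{s_t}}{M+s_t},\qquad Z_1=K\boldsymbol c^\top\boldsymbol\theta-r. \tag{1}$$

### 3.2. Policies and Performance Measures

A *rationing policy* chooses sales $x_t\in\{0,\dots,D_t\}$ using the past failures of the units actually sold. A *pausing policy* has $x_t\in\{0,D_t\}$. A *stopping policy* has $x_t=D_t\mathbf 1(t<T)$ for a stopping time $T\le\tau+1$.

The expected profit of a policy is $-\mathbb E\{\zeta\sum_{t=1}^\tau x_t\}$. We denote the optimal profits by $V^{\rm stop}\le V^{\rm pause}\le V^{\rm rat}$. Here $V^{\rm stop}$ is the value $V_1(\boldsymbol\theta)$ in optimality equation (2) of DRT. For each class of policies, we define the optimal savings and regret as
$$A=V+R_1Z_1,\qquad G=R_1\,\mathbb E\{\zeta^-\}-V,$$
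where $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. If $Z_1\le0$, then $A$ is the excess of $V$ over the deterministic lower bound of DRT, which is their value of learning. If $Z_1=0$, then $A=V$. We consider ratios only when their denominators are positive.

The savings of a policy equals $\mathbb E\{\zeta\sum_t(D_t-x_t)\}$. For a stopping policy, this is $\mathbb E\{R_TZ_T\}$. We may replace $T$ with $\tau+1$ whenever $Z_T<0$. Writing $g_t=\mathbb E\{Z_t^+\}$, we obtain
$$A^{\rm stop}=\max_T\mathbb E\{R_TZ_T^+\}\ \ge\ R_t\,g_t\qquad\text{for all }t. \tag{2}$$

## 4. Structural Properties

A rationing policy controls its own information, which makes it hard to analyze directly. We instead bound its savings by $U=\sum_{t=1}^\tau D_tg_t$.

**LEMMA 1 (Relaxation and Restart).** *We have $A^{\rm rat}\le U$. Furthermore, if $U\le\kappa A^{\rm stop}$ in all instances with warranty duration $K$ and $Z_1\ge0$, then this inequality holds in all instances with warranty duration $K$.*

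*Proof.* Assign a failure record in advance to each of the $D_t$ potential units of period $t$, and let a policy sell the first $x_t$ of them. Then $x_t$ is $\mathcal F_t$ measurable, so that
$$\mathbb E\{(D_t-x_t)\zeta\}=\mathbb E\{(D_t-x_t)Z_t\}\le D_tg_t.$$

For the second claim, let $T_0$ be the first period with $Z_t\ge0$, or $\tau+1$ if there is none. Earlier periods contribute nothing to $U$. Conditional on $\mathcal F_{T_0}$ and $T_0\le\tau$, the remaining problem is an instance with an updated prior and installed base, and its initial expected loss is nonnegative. Selling until $T_0$ and stopping optimally from then on therefore saves at least $U/\kappa$. □

Once the expected loss is nonnegative, $g_t$ grows at most in proportion to the exposure.

**LEMMA 2 (Returns to Exposure).** *The sequence $g_t$ is nondecreasing. If $Z_1\ge0$, then $g_t/s_t$ is nonincreasing over the periods with $s_t>0$.*

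*Proof.* The first claim holds because $Z_t$ is a martingale. Let $\bar X_s$ be the average of $X_1,\dots,X_s$. By (1), with $s=s_t$,
$$\frac{g_t}{s}=\frac1{M+s}\,\mathbb E\Big\{\Big[Z_1\Big(1+\frac Ms\Big)+\bar X_s\Big]^+\Big\}.$$
For $s\le s'$, exchangeability gives $\mathbb E\{\bar X_s\mid\bar X_{s'}\}=\bar X_{s'}$. By Jensen's inequality, $\mathbb E\{[a+\bar X_s]^+\}$ is nonincreasing in $s$ for each $a$. Both $1/(M+s)$ and $Z_1(1+M/s)$ are also nonincreasing in $s$. □

The next lemma limits the growth of exposure after a fraction of the demand has been served.

**LEMMA 3 (Growth of Exposure).** *Let $2\le u\le\tau$ and suppose that $\eta=1-R_u/R_1>0$. Then*
$$\frac{s_\tau}{s_u}\le\frac K\eta\qquad\text{and}\qquad\sum_{t=u+1}^\tau\Big(1-\frac{s_{t-1}}{s_t}\Big)\le H_K-1+\ln\frac1\eta .$$

*Proof.* For $t\ge u$, put $j=t-u+1$ and $k_t=\min\{j,K\}$. Write $s_t=a_t+b_t$, where $a_t$ is the exposure of the units sold before period $u$.

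Each unit counted in $a_t$ contributes $\min\{j+d,L\}$ for some $d\ge0$ and $0\le L\le K$, with $L=K$ if it was sold in periods $1,\dots,u-1$. Hence $a_t/k_t$ is nonincreasing and at least $R_1-R_u$. Each remaining unit contributes $\min\{(j-d)^+,K\}$ for some $d\ge1$. Hence $b_t/k_t$ is nondecreasing and at most $R_u$, with $b_u=0$.

It follows that $\psi_t=s_t/a_t$ is nondecreasing, with $\psi_u=1$ and $\psi_\tau\le1/\eta$. Since $a_\tau\le Ka_u$, the first claim holds. For $\alpha,\beta\in(0,1]$, we have $1-\alpha\beta\le(1-\alpha)+\ln(1/\beta)$. Therefore,
$$1-\frac{s_{t-1}}{s_t}\le1-\frac{a_{t-1}}{a_t}+\ln\frac{\psi_t}{\psi_{t-1}}\le1-\frac{k_{t-1}}{k_t}+\ln\frac{\psi_t}{\psi_{t-1}}.$$
Summing over $t>u$ gives the second claim. □

## 5. Upper and Lower Bounds on the Price of Stopping

We first give a guarantee that depends only on the warranty duration.

**PROPOSITION 1 (Upper Bound).** *Let $\kappa_K=H_K+2-\ln(e-1)<H_K+1.46$. In every instance, $A^{\rm rat}\le\kappa_KA^{\rm stop}$. If $Z_1\le0$, then we also have $V^{\rm rat}\le\kappa_KV^{\rm stop}$.*

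*Proof.* By Lemma 1, it suffices to bound $U$ when $Z_1\ge0$. Write $A=A^{\rm stop}$ and $q=1-1/e$. Let $u\le\tau+1$ be the first period with $R_u<qR_1$, and put $\rho=R_{u-1}/R_1\ge q$ and $y=R_u/R_1<q$. By (2),
$$\sum_{t<u}D_tg_t\le A\sum_{t<u}\Big(1-\frac{R_{t+1}}{R_t}\Big)\le A\Big[\ln\frac1\rho+1-\frac y\rho\Big].$$
If $u\le\tau$, then summation by parts, (2) and Lemmas 2 and 3 give
$$\begin{aligned}\sum_{t\ge u}D_tg_t&=R_ug_u+\sum_{t>u}R_t(g_t-g_{t-1})\\&\le A+\sum_{t>u}R_tg_t\Big(1-\frac{s_{t-1}}{s_t}\Big)\le A\,[H_K-\ln(1-y)].\end{aligned}$$
The last bound also holds when $u=\tau+1$, since the sum is then empty. Thus $U\le A[H_K+1+f(y)]$, where $f(y)=-\ln\rho-y/\rho-\ln(1-y)$.

The function $f$ is convex on $[0,q]$. At the end points, we have $f(0)=-\ln\rho\le-\ln q$ and
$$f(q)=-\ln q+\Big[\ln\frac q\rho-\frac q\rho+1\Big]\le-\ln q.$$
Since $H_K+1-\ln q=\kappa_K$, the first claim follows. The second follows by adding the nonnegative quantity $-R_1Z_1$ to both savings. □

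The proof uses only a simple stopping rule, which therefore has the same guarantee. This rule sells until the expected loss is first nonnegative and then selects the best single review date. On that date, it stops if the expected loss is positive, and otherwise it sells to the end.

The next result shows that no stopping rule improves on the factor $\kappa_K$ by more than $0.46+1/K$.

**PROPOSITION 2 (Lower Bound).** *For every $K$ and $\epsilon>0$, there is an instance with $n=1$ and $Z_1\le0$ in which*
$$A^{\rm pause}/A^{\rm stop}\ge H_K+1-1/K-\epsilon.$$
*There is also an instance with $n=1$ and $Z_1=0$ in which $V^{\rm pause}/V^{\rm stop}\ge H_K-\epsilon$.*

*Proof.* Fix a rational $\beta\in[0,1)$ and a positive integer $Q$ such that $Q/(j-\beta)$ is an integer for $j=1,\dots,K$. Take no installed base and set $\tau=K+1$ and $c_1=1/K$. For a large integer $N$, let
$$D_1=N,\qquad R_{1+j}=\frac Q{j-\beta}\quad(j=1,\dots,K),$$
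$$p_1\sim\mathsf{Beta}(N^2-1,1),\qquad r=1-\frac{1-\beta/N}{N^2}.$$
After $s$ observed unit periods, the posterior mean of $\zeta$ is at most
$$z(s)=\frac{1-\beta/N}{N^2}-\frac1{N^2+s},$$
with equality if all of them produced a failure. In particular, $Z_1=-\beta/N^3$. As $N\to\infty$, we have $s_{1+j}=jN+O(1)$ and $N^3z(jN+O(1))\to j-\beta$. Hence
$$0<A^{\rm stop}\le\max_tR_t\,z(s_t)^+=\frac{Q+o(1)}{N^3}.$$

Consider the policy that sells in period one and afterwards pauses as long as every unit of period one has failed in every period. The probability that it ever resumes is at most $KN/N^2$. Conditional on pausing in period $1+j$, the mean of $\zeta$ is $z(jN)$. Thus $N^3$ times its savings converges to
$$\sum_{j=1}^KD_{1+j}(j-\beta)=R_2(1-\beta)+\sum_{j=2}^KR_{1+j}=Q\Big[1+\sum_{j=2}^K\frac1{j-\beta}\Big].$$
Taking $\beta$ close to one proves the first claim. Taking $\beta=0$, so that savings and profit coincide, proves the second. □

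These instances also arise under the default initialization of DRT. When $K$ divides $N$, they are reachable subproblems at period $K$ after a test market of size $N^2/K$ and $K-1$ periods without demand. Their failure probability is close to one, a feature that we remove in Section 6. In contrast, some variation in demand is necessary for logarithmic growth.

**PROPOSITION 3 (Constant Demand).** *If $D_1=\dots=D_\tau$, then $A^{\rm rat}\le\frac{11}3A^{\rm stop}$.*

*Proof.* The restart in Lemma 1 preserves constant demand, so we may assume $Z_1\ge0$. The case $\tau=1$ follows from (2). Otherwise, $W_t/t$ is nonincreasing, and hence so is $s_t/(t(t-1))$ for $t\ge2$. Let $u=\lfloor\tau/2\rfloor+1$, so that $\tau^2-1\le4u(u-1)$. Lemma 2 gives
$$U\le D_1g_u\Big[u-1+\sum_{t=u}^\tau\frac{t(t-1)}{u(u-1)}\Big]\le D_1g_u\Big[\frac\tau2+\frac{4\tau}3\Big].$$
Since $R_u\ge D_1\tau/2$, the result follows from (2). □

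## 6. Asymptotic Analysis

We now scale the demand as in Section 6.2 of DRT, keeping the expected loss within a fixed number of standard deviations of zero.

### 6.1. A Gaussian Limit

Fix any $n$, $\boldsymbol c$ and $\boldsymbol\theta\in(0,1)^n$, and let $\bar\sigma^2=K^2\sum_ic_i^2\theta_i(1-\theta_i)$. Take real demands $D_t\ge0$, a weight $M>0$ and a number $z$. Problem $\mathcal P^m$ has demands $\lfloor mD_t\rfloor$, prior weight $mM$ and revenue $r_m=K\boldsymbol c^\top\boldsymbol\theta-\bar\sigma z/\sqrt m$.

In the corresponding *Gaussian instance*, $\zeta$ is normal with mean $z$ and variance $1/M$, and rationing allows any $x_t\in[0,D_t]$. In each covered period, a cohort of size $x$ reports $x\zeta$ plus independent centered normal noise with variance $x$. Policies, profit, savings and regret are defined as before. Appendix A proves the following lemma.

**LEMMA 4 (Gaussian Limit).** *For each of the three policy classes, the optimal profit, savings and regret in $\mathcal P^m$, divided by $\bar\sigma\sqrt m$, converge to those of the Gaussian instance. Lemma 1 also holds for Gaussian instances.*

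Consequently, the lower bounds below are approached in the original model for any prior mean failure probabilities in $(0,1)$, however small. In both results, the limit in $m$ is taken first.

### 6.2. Savings under Long Warranties

In Proposition 2, the belief moves almost deterministically. A Gaussian belief fluctuates, and a stopping rule can wait for an unusually large fluctuation. The next proposition gives the exact asymptotic effect of this opportunity. Its proof is in Appendix B.

**PROPOSITION 4 (Iterated Logarithm).** *As $K\to\infty$, the suprema of $A^{\rm pause}/A^{\rm stop}$ and $A^{\rm rat}/A^{\rm stop}$ over Gaussian instances with warranty duration $K$ are both*
$$(1+o(1))\,\frac{\ln K}{4\sqrt{\pi\ln\ln K}}.$$
*The lower bound holds with $z=0$, where savings equals profit.*

### 6.3. Regret under Long Horizons

We turn to the demand pattern in Table 2 of DRT, where the test market is as large as every later period. In the Gaussian limit, this means
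$$M=D_0=D_1=\dots=D_\tau=1,\qquad D_v=0\ \text{ for }v<0. \tag{3}$$
By Proposition 3 and Lemma 4, the savings ratio is bounded in this setting. The regret ratio is not.

**PROPOSITION 5 (Exact Regret Exponent).** *Fix $K\ge2$ and let $\gamma=(\sqrt K-1)/(\sqrt K+1)$. There are constants $C_1,C_2>0$ depending only on $K$ such that, for all sufficiently large $\tau$, the Gaussian instances (3) satisfy*
$$C_1\frac{\tau^\gamma}{(\ln\tau)^3}\le\sup_z\frac{G^{\rm stop}}{G^{\rm pause}}\le\sup_z\frac{G^{\rm stop}}{G^{\rm rat}}\le C_2\,\tau^\gamma(\ln\tau)^4 .$$

The proof is in Appendix C. For $K=6$, the exponent is about $0.42$. The lower bound uses $z=\sqrt{2\ln\tau}$, which corresponds to Example 2. At this prior, the full information profit is small, of order $1/\ln\tau$ in the normalized units. The optimal stopping policy withdraws immediately and earns none of it, whereas a pausing policy earns all but a fraction $\tau^{-\gamma+o(1)}$.

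## 7. Conclusions and Extensions

We have bounded the gain from rationing over the optimal policy of DRT. The worst case savings factor is $\ln K+O(1)$, and it is smaller by a factor of order $\sqrt{\ln\ln K}$ in the Gaussian limit. Under constant demand in that limit, the regret ratio can still be polynomial in the horizon. All of our lower bounds use pausing policies, so the option to return is enough to produce these orders of growth.

Constant failure probabilities are essential for the logarithmic bound. Appendix I of DRT proposes an extension in which a unit of age $k\in\{0,\dots,K-1\}$ suffers failure type $i$ with probability $p_{ik}$. We give these probabilities independent beta priors whose weight $M_k$ may depend on age, and we set $\zeta=\sum_{i,k}c_ip_{ik}-r$. Although the learning dynamics change little, Appendix D shows that the price of stopping becomes linear.

**PROPOSITION 6 (Age Dependent Failures).** *With age dependent failure probabilities, $A^{\rm rat}\le(K+3)A^{\rm stop}$ in every instance. For every $\epsilon>0$, there is such an instance with $n=1$, $Z_1=0$ and $A^{\rm pause}/A^{\rm stop}\ge K-\epsilon$.*

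We have not determined the exact additive constants in Propositions 1 and 6, or the power of the logarithm in Proposition 5. Random demands and correlated priors are also outside our analysis.

## References

Berry, D.A., B. Fristedt. 1979. Bernoulli one-armed bandits: Arbitrary discount sequences. *Annals of Statistics* **7**(5) 1086–1105.

Bradt, R.N., S.M. Johnson, S. Karlin. 1956. On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* **27**(4) 1060–1074.

Brown, D.B., J.E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4) 785–801.

Chernoff, H., S.N. Ray. 1965. A Bayes sequential sampling inspection plan. *Annals of Mathematical Statistics* **36**(5) 1387–1407.

Chick, S., M. Forster, P. Pertile. 2017. A Bayesian decision theoretic model of sequential experimentation with delayed response. *Journal of the Royal Statistical Society, Series B* **79**(5) 1439–1462.

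Darling, D.A., P. Erdős. 1956. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* **23**(1) 143–155.

Ding, C., P. Rusmevichientong, H. Topaloglu. 2014. Balancing revenues and repair costs under partial information about product reliability. *Production and Operations Management* **23**(11) 1899–1918.

Eick, S.G. 1988. The two-armed bandit with delayed responses. *Annals of Statistics* **16**(1) 254–264.

Farias, V.F., R. Madan. 2011. The irrevocable multiarmed bandit problem. *Operations Research* **59**(2) 383–399.

Guha, S., K. Munagala, M. Pál. 2010. Multi-armed bandit problems with delayed feedback. arXiv:1011.1161.

Hill, T.P., R.P. Kertz. 1992. A survey of prophet inequalities in optimal stopping theory. *Contemporary Mathematics* **125** 191–207.

Lai, T.L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* **15**(3) 1091–1114.

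Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

## Appendix A: Proof of Lemma 4

The state of a Gaussian instance consists of the posterior mean of $\zeta$, its precision $\mu$ and the past sales. A period with exposure $w$ raises the precision to $\mu+w$. It moves the mean by a centered normal variable with variance $1/\mu-1/(\mu+w)$.

In $\mathcal P^m$, consider posterior means $\boldsymbol\theta^m$ and weight $m\mu^m$, and put $z^m=\sqrt m(K\boldsymbol c^\top\boldsymbol\theta^m-r_m)/\bar\sigma$. We say that these states converge if $\boldsymbol\theta^m\to\boldsymbol\theta$ and $(z^m,\mu^m,\text{past sales}/m)$ converges to a Gaussian state. Let $v_t^m$ be the optimal profit from period $t$ on, divided by $\bar\sigma\sqrt m$. We show by backward induction that $v_t^m$ converges to the Gaussian value along every convergent sequence of states. This is trivial at $\tau+1$.

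Take sales $x^m$ with $x^m/m\to x$. The scaled immediate profit $-z^mx^m/m$ converges, and the exposure $W$ in the period satisfies $W/m\to w$ for some $w\ge0$. If $Y_i$ failures of type $i$ occur, then the posterior mean of $p_i$ changes by
$$\frac{(Y_i-Wp_i)+W(p_i-\theta_i^m)}{m\mu^m+W}.$$
Apply the normal limit for the beta distribution to the second term of the numerator. Conditional on $p_i$, apply the central limit theorem to the first. Then $\sqrt m$ times this change converges in distribution to a centered normal variable with variance
$$\theta_i(1-\theta_i)\frac{w+w^2/\mu}{(\mu+w)^2}=\theta_i(1-\theta_i)\Big(\frac1\mu-\frac1{\mu+w}\Big).$$
The types are independent, so the next state converges in distribution to the next Gaussian state.

By the Skorokhod representation and the induction hypothesis, $v_{t+1}^m$ at the next state also converges in distribution. It lies between zero and $R_1$ times the conditional mean of $|\sqrt m\zeta/\bar\sigma|$, and the latter variable has bounded second moments. Hence the expectations converge.

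Every feasible Gaussian action is a limit of feasible scaled actions. Conversely, every sequence of feasible scaled actions has a subsequence with a feasible limit. Thus the optimal values converge. For stopping policies, we apply the same argument to the maximum of the continuation value and zero. This completes the induction.

Finally, $\sqrt m\zeta/\bar\sigma$ and $\sqrt mZ_t/\bar\sigma$ converge in distribution to their Gaussian counterparts and have bounded second moments. This gives the convergence of the scaled savings, regret and $U$. The inequality $A^{\rm rat}\le U$ passes to the limit, and the restart argument applies unchanged. □

## Appendix B: Proof of Proposition 4

Under full service, we may write $Z_t=z+B(\sigma_t^2)$, where $B$ is a standard Brownian motion and $\sigma_t^2=s_t/(M(M+s_t))$.

**Upper bound.** By Lemma 4, it suffices to bound $U$ when $z\ge0$. Write $A=A^{\rm stop}$. We have $\sigma_t/\sqrt{2\pi}\le g_t\le z+\sigma_t/\sqrt{2\pi}$, and (2) gives
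$$R_1z\le A,\qquad R_t\sigma_t\le\sqrt{2\pi}\,A. \tag{B.1}$$
Let $u$ be the first period with $R_u\le R_1/2$. Then $\sum_{t<u}D_t\sigma_t\le R_1\sigma_{u-1}\le2\sqrt{2\pi}A$. If $u=\tau+1$, we obtain $U\le3A$. Assume that $u\le\tau$, so that $\sigma_u$ and $A$ are positive.

Since $\sigma_t^2/s_t$ is nonincreasing, Lemma 3 shows that the interval $I=(\ln\sigma_u,\ln\sigma_\tau]$ has length at most $L=\frac12\ln(2K)$. For $x\in I$, define
$$t(x)=\min\{t:\sigma_t\ge e^x\},\qquad f(x)=e^xR_{t(x)}.$$
By (B.1), we have $f\le\sqrt{2\pi}A$. Summation by parts gives $\sum_{t\ge u}D_t\sigma_t=R_u\sigma_u+\int_If$, and hence
$$U\le4A+\frac1{\sqrt{2\pi}}\int_If(x)\,dx. \tag{B.2}$$

Fix $\epsilon\in(0,1)$ and put $\lambda=(1+\epsilon)A/\sqrt{2\ln L}$. We claim that the set $\{f>\lambda\}$ has measure at most $L/\ln L$ once $K$ exceeds a threshold depending only on $\epsilon$.

Suppose otherwise. The set then meets at least $L/(\ln L)^2$ cells of a grid with spacing $\ln L$. Using every other such cell, we find points $x_1<\dots<x_J$ in the set with gaps of at least $\ln L$, where $J=\lfloor L/(2(\ln L)^2)\rfloor$. Put $t_j=t(x_j)$, $\nu_j=\sigma_{t_j}$ and $\nu_0=0$. Then $R_{t_j}\nu_j>\lambda$, and (B.1) yields
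$$1\le\nu_je^{-x_j}=\frac{R_{t_j}\nu_j}{f(x_j)}\le\sqrt{4\pi\ln L}.$$
Thus $\nu_{j-1}/\nu_j\le\delta$, where $\delta=\sqrt{4\pi\ln L}/L$. In particular, the periods $t_j$ are strictly increasing for large $K$.

The variables
$$\xi_j=\frac{B(\nu_j^2)-B(\nu_{j-1}^2)}{\sqrt{\nu_j^2-\nu_{j-1}^2}}$$
are independent standard normals, and $\xi_j$ is known in period $t_j$. Let $T$ be the first $t_j$ with $\xi_j\ge a$, where $a=(1-\epsilon/4)\sqrt{2\ln L}$, and let $T=\tau+1$ if there is none. Since $J\,\mathbb P\{\xi_1\ge a\}\to\infty$, we have $\mathbb P\{T\le\tau\}\to1$.

Let $\Gamma=\max_{1\le j\le J}|B(\nu_j^2)|/\nu_j$, which satisfies $\mathbb E\{\Gamma\}\le\sqrt{2\ln(2J)}$. On the event $T\le\tau$, we have $R_TZ_T^+\ge\lambda(a\sqrt{1-\delta^2}-\delta\Gamma)$. By (2),
$$A\ge\lambda\Big[a\sqrt{1-\delta^2}\,\mathbb P\{T\le\tau\}-\delta\sqrt{2\ln(2J)}\Big]=(1+\epsilon)\big(1-\tfrac\epsilon4-o(1)\big)A.$$
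The $o(1)$ term depends only on $K$ and $\epsilon$. Since $(1+\epsilon)(1-\epsilon/4)>1$, this is a contradiction for large $K$, and the claim holds.

It follows that $\int_If\le\lambda L+\sqrt{2\pi}AL/\ln L$. By (B.2),
$$\frac UA\le4+\frac L{\ln L}+\frac{(1+\epsilon)L}{2\sqrt{\pi\ln L}}=(1+\epsilon+o(1))\frac{\ln K}{4\sqrt{\pi\ln\ln K}}.$$
Since $\epsilon$ is arbitrary, the upper bound follows.

**Lower bound.** Take $z=0$, no installed base and $\tau=K+1$. Set $D_1=N$, $M=N^2$ and $R_{1+j}=j^{-1/2}$ for $j=1,\dots,K$. As $N\to\infty$, we have $N^3\sigma_{1+j}^2\to j$. The same limit holds for the variance of the posterior mean computed from the first cohort alone.

Consider the policy that sells in period one and afterwards pauses exactly when the latter posterior mean is positive. Its savings, multiplied by $N^{3/2}$, converges to
$$\frac1{\sqrt{2\pi}}\sum_{j=1}^KD_{1+j}\sqrt j=\frac1{\sqrt{2\pi}}\sum_{j=1}^K\frac{\sqrt j-\sqrt{j-1}}{\sqrt j}\ge\frac{H_K}{2\sqrt{2\pi}}. \tag{B.3}$$

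By (2), $\limsup_NN^{3/2}A^{\rm stop}\le\mathbb E\{\Lambda\}$, where $\Lambda=\max_{1\le j\le K}B(j)^+/\sqrt j$. Fix $\omega>1$ and cover $[1,K]$ by $J'=\lfloor\log_\omega K\rfloor+1$ intervals $[\omega^i,\omega^{i+1})$. The reflection principle and a union bound give $\mathbb P\{\Lambda>x\}\le J'e^{-x^2/(2\omega)}$ for $x>0$. Integrating,
$$\mathbb E\{\Lambda\}\le\sqrt{2\omega\ln J'}+\sqrt{\pi\omega/2}=(1+o(1))\sqrt{2\omega\ln\ln K}.$$
We divide (B.3) by this bound and then let $\omega$ decrease to one. □

## Appendix C: Proof of Proposition 5

Throughout this appendix, $\tau$ is large, and $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$. Let $\xi$ be a standard normal variable with density $\varphi$, and put $\Psi(y)=\mathbb E\{[\xi-y]^+\}$. For $y\ge0$, the function $\Psi(y)$ is within constant factors of $\varphi(y)/(1+y)^2$. We set $b=\sqrt{2\ln\tau}$, so that $\tau\varphi(b)=1/\sqrt{2\pi}$.

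If $S$ denotes the total sales in $\tau$ periods of unit demand, then the regret is
$$\mathbb E\{\zeta^+S+\zeta^-(\tau-S)\}. \tag{C.1}$$
We first bound the regret of stopping from above, and then that of rationing from below.

**LEMMA C1.** *Suppose that $\zeta$ is normal with mean $y/\sqrt\mu$ and variance $1/\mu$, where $\mu\in\{1,K\}$, and that at most $\tau$ periods of unit demand remain. Then $G^{\rm stop}\le\tau\Psi(|y|)$. Moreover, $G^{\rm stop}\lesssim b^4$ for $0\le y\le b$, and $G^{\rm stop}\lesssim b^4\varphi(y)$ for $y\le0$.*

*Proof.* The first bound follows by stopping at once if $y\ge0$ and never stopping otherwise. For the other bounds, stop in the first period with $Z_t\sqrt{\mu+s_t}\ge b$.

On stopping, the posterior mean of $\zeta^-$ is at most $\Psi(b)\lesssim1/\tau$, and the posterior probability of $\zeta>0$ is at least $1/2$. The probability of stopping is therefore at most $2\mathbb P\{\zeta>0\}$. Hence the second term of (C.1) is $\lesssim\mathbb P\{\zeta>0\}$, which is $\lesssim\varphi(y)$ when $y\le0$.

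For the first term, condition on $\zeta=\delta>0$. Then $(\mu+s_t)Z_t$ has the distribution of $\sqrt\mu\,y+\delta s_t+\sqrt{s_t}\,\xi$, where $s_t\ge t-1$. Once
$$s_t\ge\max\{\mu,\ 4\sqrt\mu\,y^-/\delta,\ 32b^2/\delta^2\},$$
the probability of selling in period $t$ is at most $\mathbb P\{\xi<-\delta\sqrt{s_t}/2\}\le e^{-\delta^2(t-1)/8}$. Summing over $t$ and using $S\le\tau$, we get
$$\delta\,\mathbb E\{S\mid\zeta=\delta\}\lesssim\delta+y^-+b^2\min\{\tau\delta,1/\delta\}.$$

We integrate this bound against the prior, noting that $\int_0^1\min\{\tau\delta,1/\delta\}\,d\delta\lesssim b^2$. If $0\le y\le b$, then the prior density is bounded and $\mathbb E\{\zeta^+\}\lesssim b$, so the integral is $\lesssim b^4$. If $y\le0$, then the density at $\delta>0$ is $\lesssim\varphi(y)e^{-|y|\delta-\delta^2/2}$, so the integral is $\lesssim b^4\varphi(y)$. □

In instance (3), the test cohort makes $K-1$ further reports. Given these reports alone, $\zeta$ is normal with mean $Y/\sqrt K$ and variance $1/K$, where $Y$ is normal with mean $\sqrt Kz$ and variance $K-1$.

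**LEMMA C2.** *In instance (3), we have*
$$G^{\rm rat}\gtrsim\varphi(z)\min\Big\{1,\frac\tau{(1+|z|)^2}\Big\}\qquad\text{and}\qquad G^{\rm rat}\gtrsim\mathbb E\{h(Y)\mathbf 1(Y\ge0)\},$$
*where $h(y)=\min\{1/(1+y),\ \tau\varphi(y)/(1+y)^2\}$.*

*Proof.* Fix a policy. Let $\mathbb P_\delta$ be the law of its observations given $\zeta=\delta$. Write $\bar S(\delta)$ and $\ell(\delta)$ for its expected sales and regret under this law.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any probability measures $P,Q$ and event $E$; see Theorem 14.2 of Lattimore and Szepesvári (2020). For $\delta,\eta>0$, a report from a cohort of size $x$ contributes $x(\delta+\eta)^2/2$ to $\mathrm{KL}(\mathbb P_\delta\|\mathbb P_{-\eta})$. If the installed base supplies exposure $s^0$, then the chain rule gives
$$\mathbb P_\delta\{S\ge\tau/2\}+\mathbb P_{-\eta}\{S<\tau/2\}\ge\tfrac12\exp\Big(-\tfrac12(\delta+\eta)^2\,(s^0+K\bar S(\delta))\Big). \tag{C.2}$$

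For the first bound, let $d=1/(1+|z|)$ and take $\delta\in[d,2d]$. If $\bar S(\delta)\ge\delta^{-2}$, then $\ell(\delta)\ge1/\delta$. Otherwise, (C.2) with $\eta=\delta$ and $s^0=K-1$ gives $\ell(\delta)+\ell(-\delta)\ge\frac14e^{-10K}\delta\tau$. The prior density at both $\delta$ and $-\delta$ is at least $e^{-4}\varphi(z)$. Integrating over $[d,2d]$ proves the bound.

For the second bound, reveal all reports of the test cohort before period one, which can only reduce the optimal regret. Condition on these reports and suppose that $Y=y\ge0$. The remaining problem has $s^0=0$. The interval $I=[1+y/\sqrt K,\,2+y/\sqrt K]$ has posterior probability $\gtrsim1$. If $\bar S(\delta)\ge\delta^{-2}$ throughout $I$, then the conditional regret is $\gtrsim1/(1+y)$.

Otherwise, choose $\delta\in I$ with $\bar S(\delta)<\delta^{-2}\le1$. For $\eta\in(0,1]$, the right side of (C.2) is at least $\frac12e^{-2K}$. Markov's inequality gives $\mathbb P_\delta\{S\ge\tau/2\}\le2/\tau$. Hence $\ell(-\eta)\gtrsim\eta\tau$ for large $\tau$. For $\eta\le1/(1+y)$, the posterior density at $-\eta$ is $\sqrt K\varphi(y+\sqrt K\eta)\gtrsim\varphi(y)$. Integrating over these $\eta$ shows that the conditional regret is $\gtrsim\tau\varphi(y)/(1+y)^2$. In either case, it is $\gtrsim h(y)$. □

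**Proof of the lower bound in Proposition 5.** Let $z=b$. Stopping at once has regret $\tau\Psi(b)$, which is of order $b^{-2}$. Any other stopping policy sells in period one and has regret at least $\mathbb E\{\zeta^+\}\ge b$. Thus immediate withdrawal is optimal, and $G^{\rm stop}\gtrsim b^{-2}$.

Now pause in periods $1,\dots,K-1$ and follow an optimal stopping policy from period $K$. The pause contributes regret $(K-1)\Psi(b)\lesssim1/\tau$. By Lemma C1, the subsequent conditional regret is $\lesssim b^4$ if $Y\le b$, and it is $\lesssim e^{-(Y^2-b^2)/2}\le e^{-b(Y-b)}$ if $Y>b$. In both cases it is $\lesssim b^4e^{\lambda(b-Y)}$, where $\lambda=b/(\sqrt K+1)$. Since
$$\mathbb E\{e^{\lambda(b-Y)}\}=\exp\Big(-\lambda b(\sqrt K-1)+\tfrac12\lambda^2(K-1)\Big)=e^{-\gamma b^2/2}=\tau^{-\gamma},$$
we obtain $G^{\rm pause}\lesssim b^4\tau^{-\gamma}$. The ratio is therefore $\gtrsim\tau^\gamma/b^6$. □

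**Proof of the upper bound in Proposition 5.** We consider three ranges of $z$.

*Case 1: $z\le0$.* Lemma C1 and the first bound of Lemma C2 give $G^{\rm stop}\lesssim b^4G^{\rm rat}$.

*Case 2: $z=\beta b$ with $0\le\beta\le\sqrt K$.* Lemma C1 gives $G^{\rm stop}\lesssim b^4\tau^{-(\beta^2-1)^+}$. Let $y_0=\min\{\sqrt Kz,b\}$. On $[y_0,y_0+1/b]$, we have $h\gtrsim b^{-2}$, and the density of $Y$ is $\gtrsim\exp(-(\sqrt Kz-y_0)^2/(2(K-1)))$. The second bound of Lemma C2 then yields
$$\frac{G^{\rm stop}}{G^{\rm rat}}\lesssim b^7\tau^{F(\beta)},\qquad F(\beta)=\frac{[(\sqrt K\beta-1)^+]^2}{K-1}-(\beta^2-1)^+.$$
The function $F$ is nondecreasing on $[0,1]$, and it equals $(\sqrt K-\beta)^2/(K-1)$ on $[1,\sqrt K]$. Its maximum is $F(1)=\gamma$.

*Case 3: $z\ge\sqrt Kb$.* On $[z/\sqrt K,\,z/\sqrt K+1]$, we have $\tau\varphi(y)\le1$, so that $h(y)=\tau\varphi(y)/(1+y)^2$. The identity
$$y^2+\frac{(y-\sqrt Kz)^2}{K-1}=z^2+\frac{K\,(y-z/\sqrt K)^2}{K-1}$$
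shows that $\varphi(y)$ times the density of $Y$ is $\gtrsim\varphi(z)$ on this interval. Hence Lemmas C2 and C1 give $G^{\rm rat}\gtrsim\tau\varphi(z)/(1+z)^2\gtrsim G^{\rm stop}$.

In all three cases, the ratio is $\lesssim b^7\tau^\gamma\lesssim\tau^\gamma(\ln\tau)^4$. □

## Appendix D: Proof of Proposition 6

**Upper bound.** Lemma 1, inequality (2) and the monotonicity of $g_t$ hold with the same proofs. We may therefore assume $Z_1\ge0$ and bound $U$.

The exposure at age $k$ is $s_{kt}=\sum_{v=1-k}^{t-1-k}D_v$. As in (1),
$$Z_t=Z_1+\sum_{k=0}^{K-1}\Delta_k(s_{kt}),\qquad\Delta_k(s)=\frac s{M_k+s}\bar X_{k,s}.$$
Here $\bar X_{k,s}$ is an average of $s$ exchangeable variables with mean zero, $\Delta_k(0)=0$, and different ages are independent.

Let $u$ be the first period with $R_u\le R_1/2$, and put $w=u+K-1$. The periods before $u$ contribute at most $R_1g_{u-1}\le2A^{\rm stop}$ to $U$. Each of the periods $u,\dots,w-1$ within the horizon contributes at most $A^{\rm stop}$.

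If $w\le\tau$, then each $s_{kw}$ includes all of $D_{1-k},\dots,D_{u-1}$. Hence $0<s_{kw}\le s_{k\tau}\le2s_{kw}$. Sample means decrease in convex order, as in Lemma 2. Scaling up a variable with mean zero increases it in convex order. Thus $\Delta_k(s_{k\tau})$ is dominated by $2\Delta_k(s_{kw})$ in convex order. This order is preserved by independent sums, and $Z_1\le2Z_1$, so $g_\tau\le2g_w$. The periods from $w$ on therefore contribute at most $2R_wg_w\le2A^{\rm stop}$. Adding the three contributions gives $U\le(K+3)A^{\rm stop}$.

**Lower bound.** Fix an integer $\omega\ge2$. Put $h_0=0$ and $h_j=1+\omega+\dots+\omega^{j-1}$, and let $Q$ be a common multiple of $h_1,\dots,h_K$. Take $n=1$, $c_1=1$, $\tau=K+1$ and no installed base. For large $N$, set
$$D_1=N,\qquad R_{1+j}=Q/h_j,\qquad p_{1k}\sim\mathsf{Beta}(N^2-\omega^k,\omega^k),$$
and choose $r$ so that $Z_1=0$.

With exposure $s_k$ at age $k$, the posterior mean of $\zeta$ is at most
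$$\sum_{k=0}^{K-1}\omega^k\Big[\frac1{N^2}-\frac1{N^2+s_k}\Big],$$
with equality if every observation is a failure. In period $1+j$, we have $s_k=N+O(1)$ for $k<j$ and $s_k=0$ otherwise. The displayed expression is then $(h_j+o(1))/N^3$, so that $0<A^{\rm stop}\le(Q+o(1))/N^3$.

The pausing policy from Proposition 2 resumes with probability $O(1/N)$. Its savings, multiplied by $N^3$, converges to
$$\sum_{j=1}^KD_{1+j}h_j=Q\sum_{j=1}^K\Big(1-\frac{h_{j-1}}{h_j}\Big)\ge QK\Big(1-\frac1\omega\Big).$$
Taking $\omega$ large completes the proof. □
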